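# Finite-field pooling beyond the saturation point: a computational threshold under the hardness of sparse parities

Claude

*Autonomous unpublished manuscript*

**Abstract:** A $K$-sparse vector $\mathbf x\in\mathbb F_q^N$ is to be recovered from the sums of $M$ independent random pools of size $d$. Seong studied this ensemble at the saturation point $d^*=(N/(2K))\ln q$ and left efficient decoding open. We give an average-case reduction from learning sparse parities to this problem. It applies as soon as the load $\lambda=Kd/N$ diverges, however slowly. Let $q$ be fixed, $d\le N/4$, $K\to\infty$, and $K\le N^\theta$ with $\theta<2/3$. Assume that parities of unbounded sparsity over $\mathbb F_q$ cannot be learned in polynomial time at some inverse-polynomial noise rate. Then $O(K\log_q(N/K))$ pools can be decoded in polynomial time if and only if $d=\Theta(d^*)$, and no choice of $d$ attains the counting bound in polynomial time. If $\lambda\to\infty$ and $\lambda\le\frac{1-\theta}{4}\ln N$, then $e^{\Theta(\lambda)}K\ln N$ pools are necessary and sufficient for polynomial-time decoding, although $15K\ln N$ pools determine $\mathbf x$. For $\theta<1/3$, the same conclusions follow from the hardness of noiseless sparse recovery with a dense uniform matrix.

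**Keywords:** finite-field pooling; compressive sensing; statistical–computational gap; average-case reduction; sparse parities

**Mathematics Subject Classification:** 68Q17, 68Q32, 94A15, 94B35

## 1. Introduction

### 1.1. Background and motivation

Pooling identifies the few active members of a large population from a small number of aggregate measurements. Choosing the pools independently at random requires no coordination, and it often needs as few measurements, in order, as any design. Such a guarantee is useful only if the measurements can also be decoded.

Seong [1] considered states in $\mathbb F_q$ and random pools of exactly $d$ members, each reporting the sum of its states. That paper singles out $d^*=(N/(2K))\ln q$ as the pool size at which the information in an observation saturates, and obtains the order $K\log_q(N/K)$ there by exhaustive decoding. It leaves open the gap between this benchmark and polynomial-time decoders.

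### 1.2. The load of a pool

The expected number of active members in a pool is the *load* $\lambda=Kd/N$. The saturation point has load $\frac12\ln q$.

A larger load makes an observation more nearly uniform on $\mathbb F_q$, and so more informative. It also makes the observation exponentially less correlated with the state of any one member. Decoders based on these correlations therefore lose a factor exponential in $\lambda$. The observations are exact linear equations, however, so an algebraic decoder might conceivably avoid the loss.

### 1.3. Research gap

Three questions arise.

(Q1) For which pool sizes is the order $K\log_q(N/K)$ attainable in polynomial time?

(Q2) Does some pool size permit polynomial-time decoding at the counting bound, including its leading constant?

(Q3) Must every efficient decoder lose a factor exponential in the load?

### 1.4. Problem statement

Let $\mathbf x$ be uniform among the vectors of weight $K$ in $\mathbb F_q^N$. Let $\mathbf A\in\{0,1\}^{M\times N}$ have independent uniform rows of weight $d$.

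> *How large must $M$ be, as a function of $d$, for a polynomial-time algorithm to recover $\mathbf x$, or even a constant fraction of its support, from $(\mathbf A,\mathbf A\mathbf x)$?*

### 1.5. Contributions

Throughout, $q$ is fixed, $K\to\infty$, and $d\le N/4$.

(C1) *An unconditional reduction (Theorem 5.8).* Suppose that $K\le N^\theta$ with $\theta<2/3$, that $\lambda\to\infty$, and that $M\le e^{o(\min\{\lambda,\ln N\})}K\ln N$. A polynomial-time algorithm that finds a constant fraction of the active members then yields a polynomial-time learner for low-noise parities of unbounded sparsity. For $\theta<1/3$, it also yields a decoder for unbounded sparsity in the noiseless dense ensemble.

(C2) *The computational threshold (Theorem 6.1(b), (c)).* Assume that the low-noise problem is hard and $\theta<2/3$, or that the dense problem is hard and $\theta<1/3$. Then the answer to (Q1) is exactly $d=\Theta(d^*)$, and the answer to (Q2) is no.

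(C3) *The size of the gap (Theorem 6.1(d)).* Under the same assumptions, the answer to (Q3) is yes for diverging loads up to $\frac{1-\theta}{4}\ln N$. An elementary decoder matches the lower bound up to the constant in the exponent.

The main difficulty is that $\lambda$ may grow arbitrarily slowly. The observations then have an easily detected bias, whereas parity examples have none. The reduction must reproduce this bias without knowing the parity.

### 1.6. Scope and limitations

(i) The impossibility statements for efficient decoders are conditional on Assumption 3.4 or 3.5. The reduction and Section 4 are unconditional. The uniformity approximation in [1, Assumption 5.2] is not used.

(ii) The results concern independent random pools. They do not limit structured designs.

(iii) We do not treat growing $q$ or $\theta\ge2/3$, and we do not determine the constant in $e^{\Theta(\lambda)}$.

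### 1.7. Paper organization

Section 2 discusses earlier work, and Section 3 fixes the model and the assumptions. Section 4 gives the statistical bounds and the efficient decoder. Section 5 proves the reduction, and Section 6 derives the threshold. Section 7 concludes.

## 2. Related work

### 2.1. Finite-field sparse recovery and pooling

Statistical conditions for recovery with random matrices over $\mathbb F_q$ appear in [1, 2], and algebraic designs in [3]. Our problem is syndrome decoding for a high-rate random low-density parity-check (LDPC) code [4]. Syndrome decoding is NP-hard in the worst case [5], which does not settle random instances. Recent algorithms for binary LDPC codes of bounded row weight take subexponential time [6].

For Boolean group testing, there is evidence of a computational gap from lower bounds for low-degree polynomials [7]. For integer-valued pooling, a structured design removes a logarithmic gap [8].

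### 2.2. Average-case reductions

The closest earlier result is the reduction of Bangachev, Bresler, Tiegel, and Vaikuntanathan [9], which improves on [10]. It turns dense noisy linear equations into sparse noisy linear equations with a uniform secret. In coding terms, it treats sparse generator matrices. Here the equations are exact, the secret is sparse, and the sparse matrix is a parity-check matrix.

As in [9, 10], we encode a dense coefficient by a sparse random vector with a prescribed linear image. Rejection sampling as a means of matching a target distribution is familiar from planted-clique reductions [11, 12]. We also use color coding [13] and the Hoeffding–Efron–Stein decomposition [14].

### 2.3. Sparse parities

Learning sparse parities with noise is a central problem of learning theory [15]. For $k$ relevant variables among $n$, with $k$ constant or slowly growing, the known algorithms take time $n^{\Omega(k)}$. This remains so at noise rate $n^{-c}$ with $c<1$ [16, 17]. It is also so without noise when only $n^{1-c}$ examples are available, which is the attribute-efficient setting [18, 19].

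### 2.4. Positioning of the present work

We know of no published average-case reduction for the ensemble of [1]. Table 1 compares the nearest results.

**Table 1.** Comparison with earlier work.

| | [1] | [7] | [9] | This work |
|---|---|---|---|---|
| Observations | Exact sums | Boolean OR | Noisy sums | Exact sums |
| Unknown vector | Sparse | Sparse | Uniform | Sparse |
| Lower bound | Statistical | Low-degree polynomials | Reduction | Reduction |
| Source problem | None | None | Dense LPN or LWE | Sparse parities |

## 3. System model and problem formulation

### 3.1. Definitions

Limits are taken along an arbitrary sequence with $N\to\infty$, $K\to\infty$, and $K/N\to0$. Implied constants may depend on $q$. Algorithms are randomized and receive the numerical parameters as advice. We ignore the exponentially small error of sampling rational probabilities with fair coins.

**Definition 3.1** (Pooling model)**.** The vector $\mathbf x$ and the matrix $\mathbf A$ are independent and distributed as in Section 1.4, and $\mathbf y=\mathbf A\mathbf x$ over $\mathbb F_q$. Member $i$ is *active* if $x_i\ne0$. We write
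$$\rho=\frac dN\le\frac14,\qquad \lambda=K\rho,\qquad M_0=\log_q\left(\binom NK(q-1)^K\right),$$
and call $M_0$ the *counting bound*.

**Definition 3.2** (Recovery)**.** A decoder achieves *exact recovery* if it outputs $\mathbf x$ with probability $1-o(1)$. It achieves *partial recovery* if, for some constant $\gamma>0$, with probability at least $\gamma$ it outputs at most $K$ members, of which at least $\gamma K$ are active.

**Definition 3.3** (Sparse parity problem)**.** In $\mathrm{SP}_q(n,k,\eta)$, the secret $\mathbf s$ is a uniform vector of weight $k$ in $\mathbb F_q^n$. An example is $(\mathbf g,\mathbf g\cdot\mathbf s+\xi)$, where $\mathbf g$ is uniform in $\mathbb F_q^n$. The independent noise $\xi$ is zero with probability $1-\eta$ and is otherwise uniform in $\mathbb F_q^*$. The task is to find $\mathbf s$ from independent examples with probability at least $1/2$.

### 3.2. Computational assumptions

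Each assumption excludes success along every infinite sequence of pairs $(n,k)$ with $k\to\infty$ and $k\le\ln n$. Only one of them is needed at a time.

**Assumption 3.4** (Low-noise sparse parities)**.** For some $c>0$, no polynomial-time algorithm solves $\mathrm{SP}_q(n,k,n^{-c})$.

**Assumption 3.5** (Noiseless dense ensemble)**.** For every $c>0$, no polynomial-time algorithm solves $\mathrm{SP}_q(n,k,0)$ from $n^{1-c}$ examples.

## 4. Statistical bounds and an efficient decoder

The arguments of this section are standard. They provide the benchmarks for the lower bound.

### 4.1. Auxiliary lemmas

**Lemma 4.1** (Anti-concentration)**.** *If $\mathbf a$ has independent Bernoulli$(\rho)$ entries and $\mathbf u$ has weight $t$, then $\Pr(\mathbf a\cdot\mathbf u\neq0)\ge\frac12(1-e^{-2\rho t})$.*

*Proof.* Write $a_i=b_ic_i$, where $b_i$ is Bernoulli$(2\rho)$ and $c_i$ is an independent fair bit. With probability at least $1-e^{-2\rho t}$, some $i$ has $b_iu_i\ne0$. Given all other variables, at most one value of $c_i$ makes the sum zero. □

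**Lemma 4.2** (Diaconis and Freedman [20])**.** *Any $t$ coordinates of a uniform binary vector of length $N$ and weight $d$ are within total variation distance $4t/N$ of independent Bernoulli$(d/N)$ variables.*

We also use the inequality $1-2\rho\ge e^{-3\rho}$, valid for $\rho\le1/4$.

**Lemma 4.3** (Statistical benchmarks)**.**

(i) *If $\lambda\ge1$ and $M\ge15K\ln N$, exhaustive search achieves exact recovery.*

(ii) *If $\lambda=O(1)$, exact recovery requires $\liminf M/M_0>1$. If $\lambda\to0$, it requires $M/M_0\to\infty$.*

*Proof.* (i) The difference between $\mathbf x$ and another candidate has weight $t\le2K$. By Lemmas 4.1 and 4.2, one row detects it with probability at least $\frac12(1-e^{-2t/K})-4t/N\ge t/(5K)$. The error probability is at most $\sum_{t\ge1}(qN)^tN^{-3t}=o(1)$.

(ii) A sum of $j$ independent uniform elements of $\mathbb F_q^*$ vanishes with probability $\frac1q+(1-\frac1q)(-\frac1{q-1})^j$. By Lemma 4.2,
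$$\Pr(y_1=0)=\tfrac1q+\left(1-\tfrac1q\right)\left(1-\tfrac{\rho q}{q-1}\right)^K+o(1)\ge\tfrac1q+\left(1-\tfrac1q\right)e^{-3\lambda}-o(1).$$
Thus the base-$q$ entropy $H_q(y_1)$ is bounded away from $1$ when $\lambda=O(1)$, and tends to $0$ when $\lambda\to0$. Fano's inequality gives $MH_q(y_1)\ge(1-o(1))M_0$. □

### 4.2. Main result: decoding by correlation

**Theorem 4.4.** *Suppose that $Ke^{3\lambda}=o(N)$. There is a constant $C$ such that $M\ge C\lambda^{-1}e^{6\lambda}K\ln N$ permits exact recovery in time polynomial in $N$ and $M$.*

*Proof.* Fix $\mathbf x$, a member $i$, and an additive character $\psi$ of $\mathbb F_q$. Put $\Gamma=\prod_{j\ne i}(1-\rho+\rho\psi(x_j))$. Then $|\Gamma|\ge(1-2\rho)^K\ge e^{-3\lambda}$. Applying Lemma 4.2 to the other $N-1$ coordinates of a row gives
$$\mathbb E[\psi(y_r)\mid A_{ri}=b]=\psi(x_i)^b\,\Gamma+O(K/N),\qquad b\in\{0,1\}.$$
Let $F_b(i,\psi)$ be the corresponding empirical average. Since $\rho M\ge Ce^{6\lambda}\ln N$, the Chernoff and Hoeffding bounds show that, with probability $1-o(1)$, all these averages are within $e^{-3\lambda}/10$ of $\psi(x_i)^b\Gamma$.

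Estimate $x_i$ by the value $z$ that minimizes $\max_\psi|F_1-\psi(z)F_0|$. At $z=x_i$, this maximum is at most $e^{-3\lambda}/5$. For $z\ne x_i$, the average of $|\psi(z)-\psi(x_i)|^2$ over $\psi$ is $2$, so the maximum is at least $(\sqrt2-\frac15)e^{-3\lambda}$. □

## 5. Lower bound via an average-case reduction

We represent each variable of a parity instance by a block of $\Theta(K/k)$ members. The blocks of the $k$ relevant variables will be active. Three obstacles must be overcome.

First, the sum of a block in a pool is biased, while a parity coefficient is uniform. We move all the bias into a small set of *exposed* rows, on which competing blocks have the same sum.

Second, the other $n-k$ blocks must pass for independent inactive members. We remove their dependence by dilution, and we correct their marginals by exchanging them for suitably selected independent columns.

Third, when $n<M$, the parity instance needs noise to resist Gaussian elimination. We turn this noise into further active members.

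### 5.1. Parameters and auxiliary lemmas

Fix $\varepsilon>0$ and put $L=M/(K\ln N)$. Throughout this section, assume that
$$\lambda\to\infty,\qquad L\ge1,\qquad \ln L=o(\lambda),\qquad M\le N^{1-\varepsilon},\tag{5.1}$$
$$n\ge N^\varepsilon,\qquad n^3MK^2\le N^{2-\varepsilon},\qquad 0\le\eta\le N^{-\varepsilon}K/M.\tag{5.2}$$
All statements are for sufficiently large $N$.

**Lemma 5.1** (From independent entries to constant row weight)**.** *There is an absolute integer constant $C_0$ with the following property. Suppose we are given $C_0M$ observed pools on $N_1\le N/2$ members, with independent Bernoulli$(\rho)$ entries. After adding $N-N_1$ inactive members, we can produce $M$ independent uniform pools of size $d$, with their observations, in polynomial time and with failure probability $o(1)$.*

*Proof.* Let $f$ be the mass function of $\mathrm{Bin}(N-N_1,\rho)$. Accept a row of weight $j$ with probability $f(d-j)/\max f$, and append a uniform vector of weight $d-j$. Its observation is unchanged. An accepted row is a Bernoulli$(\rho)$ vector conditioned to have weight $d$, so it is uniform.

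The acceptance probability is $\Pr(\mathrm{Bin}(N,\rho)=d)/\max f$. Both terms are $\Theta(d^{-1/2})$ by Stirling's formula. The Chernoff bound completes the proof. □

Define
$$k=\left\lfloor\min\left\{\ln\ln N,\sqrt{\lambda/\ln(\lambda L)}\right\}\right\rfloor,\qquad u=\left\lfloor\frac K{4k(q-1)}\right\rfloor,\qquad w=(q-1)u,$$
$$m=C_0M,\qquad m'=3qm,\qquad D=\lceil N^{\varepsilon/8}\rceil,\qquad T=\lceil\sqrt{nM}\,\rceil D.$$
Then $k\to\infty$, $k^2=o(K)$, $K/(8k)\le w\le K/(4k)$, and $\rho m=C_0\lambda L\ln N$.

Fix $\mathbf v\in(\mathbb F_q^*)^w$ in which each nonzero value occurs $u$ times. Let $P$ be the law of $w$ independent Bernoulli$(\rho)$ bits $\mathbf a$. Let $P_c$ be $P$ conditioned on $\mathbf a\cdot\mathbf v=c$, and put $P_*=q^{-1}\sum_{c\in\mathbb F_q}P_c$. Dynamic programming over partial sums samples these laws and computes their marginals in polynomial time.

**Lemma 5.2** (Exact removal of the bias)**.** *There is $\beta\in(0,(\lambda L)^{-5}]$ such that the following hold.*

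(i) *Pointwise, $P_c\le2qP$ and $P_*\le P/(1-\beta)$.*

(ii) *Under $P_c$ and under $P_*$, every coordinate has mean $\rho(1+O(\beta))$.*

(iii) *There are weights $\pi(\mathbf c)\ge0$, of total mass at most $k\beta$, such that*
$$P^{\otimes k}=(1-\beta)^kP_*^{\otimes k}+\sum_{\mathbf c\in\mathbb F_q^k}\pi(\mathbf c)\,P_{c_1}\otimes\cdots\otimes P_{c_k}.\tag{5.3}$$

*Proof.* For a nontrivial additive character $\psi$, put
$$\beta=\mathbb E_P\,\psi(\mathbf a\cdot\mathbf v)=\prod_{z\ne0}(1-\rho+\rho\psi(z))^u.$$
This does not depend on $\psi$, because the nontrivial characters are the maps $z\mapsto\psi(tz)$ with $t\ne0$. It is positive: for odd $q$ the factors form nonzero conjugate pairs, and for even $q$ each factor is $1$ or $1-2\rho$.

We have $|1-\rho+\rho\psi(z)|^2=1-2\rho(1-\rho)(1-\operatorname{Re}\psi(z))$ and $\sum_z(1-\operatorname{Re}\psi(z))=q$. Hence
$$\beta\le e^{-\rho(1-\rho)uq}\le e^{-3\lambda/(32k)}\le(\lambda L)^{-5},$$
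where the last step uses $\lambda/(k\ln(\lambda L))\to\infty$. Fourier inversion gives
$$P(\mathbf a\cdot\mathbf v=c)=\frac{1-\beta}q+\beta\,\mathbf 1\{c=0\}.$$
This implies (i). It also implies (iii), with $\pi(\mathbf c)=\prod_gP(\mathbf a\cdot\mathbf v=c_g)-((1-\beta)/q)^k$.

Omitting one coordinate from the sum leaves nontrivial Fourier coefficients of modulus at most $\beta/(1-2\rho)\le2\beta$. The shortened sum thus takes each value with probability $(1+O(\beta))/q$. Bayes' rule gives (ii). □

**Definition 5.3** (Patterns, blocks, and bins)**.** A *pattern* $\omega=(\omega_1,\dots,\omega_m)$ has independent entries. Each entry equals $*$ with probability $(1-\beta)^k$, and equals $\mathbf c\in\mathbb F_q^k$ with probability $\pi(\mathbf c)$. The *exposed* rows form the set $R=\{r:\omega_r\ne*\}$. The pattern is *good* if $|R|\le m/(\lambda L)^3$.

Given $\omega$, a *block of color* $g\in[k]$ is an $m\times w$ binary matrix with independent rows. Row $r$ has law $P_*$ if $r\notin R$, and law $P_{c_g}$ if $\omega_r=\mathbf c$.

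We use three kinds of laws on columns in $\{0,1\}^m$:

- $\nu$ has independent Bernoulli$(\rho)$ entries;
- $\nu_0$ is $\nu$ conditioned to vanish on $R$;
- $\nu_{g,z}$ is the law of column $i$ of a block of color $g$, where $v_i=z$. By symmetry, it does not depend on the choice of $i$.

A *bin* around a block of color $g$ consists of $w$ batches of $T$ columns. Batch $i$ contains column $i$ of the block at a uniform position, together with $T-1$ independent columns of law $\nu_{g,v_i}$.

By Markov's inequality, a pattern is good with probability at least $1-k\beta(\lambda L)^3=1-o(1)$. Uniformly over good patterns,
$$\rho(|R|+\beta m)=o(\ln N),\qquad (|R|+\beta m)/u=o(\ln N).\tag{5.4}$$
The next three lemmas are conditional on a good pattern, and their estimates are uniform in it.

**Lemma 5.4** (Dilution)**.** *Take at most $n$ independent blocks, of any colors, and form their bins independently. The resulting array is within total variation distance $o(1)$ of an array with the same column marginals and independent columns.*

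*Proof.* Fix a color $g$. Let $Q_r$ be the law of row $r$ of a block, and let $\Pi_r$ be the product of its coordinate marginals. For $J\subseteq[w]$, let $\delta_r(J)$ be the $\chi^2$-divergence of the restriction of $Q_r$ to $J$ from that of $\Pi_r$.

By Lemma 5.2(ii),
$$\sum_{\mathbf a}\frac{P(\mathbf a)^2}{\Pi_r(\mathbf a)}\le(1+O(\rho\beta^2))^w=1+O(\beta).$$
Lemma 5.2(i) now gives $\delta_r([w])=O(1)$ for $r\in R$, and $\delta_r([w])=O(\beta)$ for $r\notin R$.

Write the density of $Q_r$ in the orthogonal Efron–Stein decomposition for $\Pi_r$, as $1+\sum_{S\ne\emptyset}f_S$. The terms with $|S|=1$ vanish, because the marginals agree. Therefore
$$\delta_r(J)=\sum_{S\subseteq J,\ |S|\ge2}\|f_S\|^2.$$
Both laws are invariant under the coordinate permutations that preserve $\mathbf v$, and so are the norms $\|f_S\|$. A uniform such permutation maps two given coordinates into $J$ with probability at most $|J|(|J|-1)/(u(u-1))$. Averaging over it gives
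$$\delta_r(J)\le\delta_r([w])\,\frac{|J|(|J|-1)}{u(u-1)}.$$
By (5.4), there is $\kappa$ with $1\le\kappa=o(\ln N)$ such that $\sum_r\delta_r(J)\le\kappa|J|(|J|-1)/u$ for all $J$.

The density of a bin relative to independent columns is an average over the $T^w$ possible positions of the block. Two independent choices of positions agree on a set $J$ of size $Y\sim\mathrm{Bin}(w,1/T)$. Squaring the density and integrating out the unshared columns shows that the divergence of one bin satisfies
$$1+\chi^2=\mathbb E_J\prod_r(1+\delta_r(J))\le\mathbb E\exp\!\big(\kappa Y(Y-1)/u\big).$$

Put $y_0=\sqrt{u/\kappa}$. When $Y\le y_0$, the exponent is at most $1$. These values contribute at most
$$\frac{2\kappa}u\,\mathbb E[Y(Y-1)]\le\frac{2\kappa w^2}{uT^2}\le\frac{N^{o(1)}}{nD^2}$$
to the bound on $\chi^2$, since $u\le M$. A value $y>y_0$ contributes nothing unless $y\ge2$. In that case, it contributes at most
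$$\binom wyT^{-y}e^{q\kappa y}\le\zeta^y,\qquad\text{where }\ \zeta=\frac{e\,w\,e^{q\kappa}}{Ty_0}\le\frac{N^{o(1)}}{D\sqrt n}.$$
Summing gives $\chi^2\le N^{o(1)}/(nD^2)=o(1/n)$. The quantity $1+\chi^2$ is multiplicative over independent bins, so their joint divergence is $o(1)$. □

Let $\nu'$ be $\nu_0$ or one of the laws $\nu_{g,z}$. To *mark for $\nu'$* a list of columns, mark each column $\mathbf a$ independently with probability
$$\frac{\nu'(\mathbf a)}{D\,\nu(\mathbf a)}\,\mathbf 1\{\|\mathbf a\|_0\le12\rho m\}.\tag{5.5}$$

**Lemma 5.5** (Exchange)**.** *The quantity (5.5) is at most $1$. Mark $\ell$ independent columns of law $\nu$ for $\nu'$, and replace the first $t$ marked columns by independent columns of law $\nu'$. Count a shortage of marks as failure. The result is within total variation distance*
$$tN^{-8}+\Pr\big(\mathrm{Bin}(\ell,1/(2D))<t\big)$$
*of $\ell$ independent columns of law $\nu$.*

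*Proof.* We have $\nu_0/\nu\le(1-\rho)^{-|R|}$. By Lemma 5.2(ii), we also have $\nu_{g,z}(\mathbf a)/\nu(\mathbf a)\le\exp(O(\beta)(\|\mathbf a\|_0+\rho m))$. On columns of weight at most $12\rho m$, both bounds are $N^{o(1)}\le D$ by (5.4).

Under $\nu'$, the entries are independent and the mean weight is at most $2\rho m$. The weight therefore exceeds $12\rho m$ with probability at most $2^{-12\rho m}\le N^{-8}$. It follows that each column is marked with probability at least $1/(2D)$.

Given the marks, the columns are independent, and each marked column has law $\nu'$ conditioned on the weight bound. Resampling marked columns from that conditional law changes nothing. Using $\nu'$ instead costs at most $N^{-8}$ per column. □

**Lemma 5.6** (Full rank)**.** *Let $\mathbf B$ have $m'$ independent columns of law $\nu_0$. With probability $1-o(1)$, its rows outside $R$ are linearly independent over $\mathbb F_q$.*

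*Proof.* By Lemma 4.1, a combination of these rows with $t$ nonzero coefficients vanishes with probability at most $\exp(-0.4\,m'\min\{1,\rho t\})$. Since $\rho m'\ge\lambda\ln N$, the union bound is at most
$$\sum_{t\ge1}\big(qm\,e^{-0.4\rho m'}\big)^t+q^me^{-0.4m'}=o(1).\qquad\square$$

### 5.2. The embedding

Call a list of $K$ nonzero states *balanced* if each nonzero value occurs between $K/(2(q-1))$ and $2K/(q-1)$ times. Independent uniform nonzero states are balanced with probability $1-o(1)$.

In the *ideal experiment*, $(\mathbf A,\mathbf x)$ follows Definition 3.1, conditioned on balance. Given $(\mathbf A,\mathbf x)$, one chooses uniformly $k$ disjoint sets, each containing exactly $u$ members of every nonzero state.

**Proposition 5.7** (Embedding)**.** *Fix a coloring of $[n]$ by $[k]$ and unknown indices $j_1,\dots,j_k$, where $j_g$ has color $g$. Let $\mathbf G\in\mathbb F_q^{m'\times n}$ be uniform, with columns $\mathbf G_j$, and let*
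$$\mathbf b=\mathbf G_{j_1}+\cdots+\mathbf G_{j_k}+\boldsymbol\xi,$$
*where $\boldsymbol\xi$ is independent noise of rate $\eta$. For $z\ne0$, let $t_z$ be the number of entries of $\boldsymbol\xi$ equal to $z$.*

*Given the coloring, $\mathbf G$, $\mathbf b$, and $(t_z)$, a polynomial-time algorithm either aborts or outputs $(\mathbf A,\mathbf y)$ and disjoint sets $S_1,\dots,S_n\subseteq[N]$, with $\mathbf y=\mathbf A\mathbf x$ for a vector $\mathbf x$. It aborts with probability $o(1)$, and $(\mathbf A,\mathbf x,S_{j_1},\dots,S_{j_k})$ is within total variation distance $o(1)$ of the ideal experiment.*

*Proof.* Let $n_g$ be the number of indices of color $g$, and put $t=\sum_zt_z$. The algorithm aborts whenever a required deletion is impossible.

1. Draw a pattern $\omega$ and $K$ independent uniform nonzero states. Abort unless the pattern is good and the states are balanced. Set aside $k$ copies of $\mathbf v$ from the states. Give each remaining state an independent column of law $\nu$. Call these $K-kw$ members *auxiliary*.

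2. Draw $\mathbf B$ as in Lemma 5.6, and put $\mathbf H=\mathbf B\mathbf G$.

3. For each $j\in[n]$, of color $g$, draw an $m\times w$ matrix $\mathbf X^j$ with independent rows. Row $r$ has law $P_{H_{rj}}$ if $r\notin R$, and law $P_{c_g}$ if $\omega_r=\mathbf c$. Form a bin around $\mathbf X^j$.

4. For each pair $(g,z)\in[k]\times\mathbb F_q^*$, draw a *reservoir* of $\lfloor N/(4kq)\rfloor$ independent columns of law $\nu$. Mark it for $\nu_{g,z}$, and delete the first $(n_gT-1)u$ marked columns.

5. Draw one more reservoir of the same size. Mark it for $\nu_0$, and delete the first $m'-t$ marked columns. For each $z$, mark the auxiliary members of state $z$ for $\nu_0$, and delete the first $t_z$ marked members.

6. Let $\mathbf A'$ consist of all bins, the columns of $\mathbf B$, and all surviving reservoir and auxiliary columns. Put
$$\mathbf y'=\mathbf B\mathbf b+\mathbf y^{\rm exp}+\mathbf y^{\rm aux}.$$
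Here $y^{\rm exp}_r=\sum_gc_g$ if $\omega_r=\mathbf c$, and $y^{\rm exp}_r=0$ otherwise. The vector $\mathbf y^{\rm aux}$ is the sum of the surviving auxiliary columns, weighted by their states.

7. Apply Lemma 5.1 to $(\mathbf A',\mathbf y')$, and permute the $N$ members uniformly. Let $S_j$ be the set of positions of the columns of $\mathbf X^j$.

The number of columns of $\mathbf A'$ is $K$ plus the initial total size of the reservoirs. This is at most $N/2$, as Step 7 requires.

*The equations hold.* Give the columns of each $\mathbf X^{j_g}$ the states $\mathbf v$, and give the columns of $\mathbf B$ the states $\boldsymbol\xi$. Auxiliary members keep their states, and all other members have state zero. This defines $\mathbf x$, whose nonzero states are exactly those drawn in Step 1.

In a row $r\notin R$, the active blocks and $\mathbf B$ contribute
$$\sum_gH_{rj_g}+(\mathbf B\boldsymbol\xi)_r=(\mathbf B\mathbf b)_r.$$
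In an exposed row, $\mathbf B$ vanishes and the active blocks contribute $y_r^{\rm exp}$. Hence $\mathbf y=\mathbf A\mathbf x$.

*There are enough marks.* Each reservoir has $N^{1-\varepsilon/8-o(1)}$ marks in expectation. It needs at most $nKT+m'=O(N^{1-3\varepsilon/8})$ of them, by (5.1) and (5.2). The Chernoff bound shows that all reservoirs have enough with probability $1-o(1)$.

For the auxiliary members, note that $\mathbb Et=\eta m'=O(KN^{-\varepsilon})$. If $K\le N^{\varepsilon/2}$, then $t=0$ with probability $1-o(1)$. Suppose that $K>N^{\varepsilon/2}$. Each state has at least $K/(4(q-1))$ auxiliary members. With probability $1-o(1)$, each state then has at least $KN^{-\varepsilon/4}$ marks, while $t\le KN^{-\varepsilon/2}$.

*The distribution is correct.* Condition on a good pattern, on the states, and on $\boldsymbol\xi$. Because of the final permutation, it suffices to track the active blocks and, for each state, the multiset of the other columns with that state. We make three changes, whose total cost in variation distance is $o(1)$ after averaging over the conditioning.

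First, the tracked objects depend on $\mathbf G$ only through the rows of $\mathbf H$ outside $R$. On the event of Lemma 5.6, these rows are uniform given $\mathbf B$. We may therefore replace them by a uniform matrix independent of $\mathbf B$. Since $P_*=q^{-1}\sum_cP_c$, the matrices $\mathbf X^j$ are now independent blocks in the sense of Definition 5.3. They are also independent of $\mathbf B$.

Second, apply Lemma 5.4 to the $n-k$ bins that contain no active block. The inactive columns of the other $k$ bins are already independent of their blocks. After this change, the bins supply exactly $(n_gT-1)u$ independent inactive columns of law $\nu_{g,z}$ for each $(g,z)$. The matrix $\mathbf B$ supplies $m'-t$ inactive columns and $t_z$ columns of state $z$, all of law $\nu_0$. All these columns are mutually independent, and independent of the active blocks.

Third, these numbers are exactly the numbers deleted in Steps 4 and 5. By Lemma 5.5, the supplied columns restore each reservoir, and each class of auxiliary members, to independent columns of law $\nu$.

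Now only the $k$ active blocks depend on $\omega$. Remove the conditioning that $\omega$ is good, at a further cost of $o(1)$, and average over $\omega$. By (5.3), the active blocks together have independent Bernoulli$(\rho)$ entries. Thus all columns have law $\nu$, independently of one another, of the states, and of membership in the active blocks. Step 7 turns this into the ideal experiment. □

### 5.3. Main result: the reduction

**Theorem 5.8** (Reduction from sparse parities)**.** *Fix $q$ and $\varepsilon>0$, let $d\le N/4$, and assume (5.1) and (5.2). Suppose that a polynomial-time decoder achieves partial recovery from $M$ pools. Then, for a sequence $k\to\infty$ with $k\le\ln\ln N$, the problem $\mathrm{SP}_q(n,k,\eta)$ can be solved with probability $1-o(1)$, in time polynomial in $n$, from $O(M\ln N)$ examples.*

*Proof.* Take $k$ as in Section 5.1, fix the secret $\mathbf s$, and draw $m'$ examples. A uniform coloring gives the $k$ support indices distinct colors with probability $k!/k^k\ge e^{-k}$. Draw $\lceil e^k\ln N\rceil$ colorings, so that one has this property with probability $1-o(1)$.

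For each coloring, try every $\boldsymbol\alpha\in(\mathbb F_q^*)^k$ and every $(t_z)\in\{0,\dots,m'\}^{q-1}$. Multiply the coefficient columns of color $g$ by $\alpha_g$, run Proposition 5.7, and run the decoder for its allotted time. There are polynomially many trials.

Consider the trial with the first successful coloring, with $\alpha_g=s_{j_g}$, and with the correct noise counts. Its input has the form required by Proposition 5.7. Let $\widehat S$ be the decoder's output.

In the ideal experiment, $\widehat S$ has at most $K$ elements and contains at least $\gamma K$ active members with probability at least $\gamma-o(1)$. Condition on $(\mathbf A,\mathbf x,\widehat S)$ with this property. Each active member belongs to $S_{j_g}$ with probability at least $w/(2K)\ge1/(16k)$. The count $|\widehat S\cap S_{j_g}|$ is a sum of independent hypergeometric variables, so its variance is at most its mean. By Chebyshev's inequality,
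$$|\widehat S\cap S_{j_g}|\ge\frac{\gamma K}{32k}\qquad\text{for every }g,\tag{5.6}$$
except with probability at most $64k^2/(\gamma K)=o(1)$. By Proposition 5.7, in the actual trial, $|\widehat S|\le K$ and (5.6) hold with probability at least $\gamma-o(1)$.

In each trial with $|\widehat S|\le K$, list the indices $j$ for which $|\widehat S\cap S_j|\ge\gamma K/(32k)$. The list has at most $32k/\gamma$ elements. Each of its $k$-subsets, with values prescribed by $\boldsymbol\alpha$, gives a candidate secret. We obtain polynomially many candidates, and they include $\mathbf s$ with probability at least $\gamma-o(1)$. Repeating $\lceil\ln N\rceil$ times with fresh examples raises this probability to $1-o(1)$.

Finally, test all candidates on $\lceil\ln^2N\rceil$ fresh examples. The secret agrees with an example with probability $1-\eta=1-o(1)$. Every other candidate agrees with probability $1/q$. By Hoeffding's inequality, the candidate with the most agreements is $\mathbf s$ with probability $1-o(1)$. The running time is polynomial in $N\le n^{1/\varepsilon}$. □

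## 6. The saturation scale and gap analysis

**Theorem 6.1** (Computational threshold)**.** *Fix $q$ and $\theta>0$. Let $K\to\infty$, $K\le N^\theta$, and $1\le d\le N/4$. Suppose that either $\theta<2/3$ and Assumption 3.4 holds, or $\theta<1/3$ and Assumption 3.5 holds.*

(a) *If $\lambda\to\infty$ and $M\le e^{o(\min\{\lambda,\ln N\})}K\ln N$, no polynomial-time decoder achieves partial recovery.*

(b) *Exact recovery in polynomial time from $O(K\log_q(N/K))$ pools is possible if and only if $d=\Theta(d^*)$.*

(c) *For no choice of $d\le N/4$ is exact recovery in polynomial time possible from $(1+o(1))M_0$ pools.*

(d) *Suppose that $\lambda\to\infty$ and $\lambda\le\frac{1-\theta}4\ln N$. Every polynomial-time decoder that achieves partial recovery satisfies*
$$\liminf\frac1\lambda\ln\frac M{K\ln N}>0.$$
*Exact recovery is possible in polynomial time from $\lceil e^{6\lambda}K\ln N\rceil$ pools, and by exhaustive search from $\lceil15K\ln N\rceil$ pools.*

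*Proof.* (a) A decoder may ignore pools, so we may assume that $M\ge K\ln N$. Then $M/K=N^{o(1)}$ and $M\le N^{\theta+o(1)}$.

Under Assumption 3.4, with its constant $c$, choose $a>0$ with $3a+3\theta<2$. Put $n=\lceil N^a\rceil$ and $\eta=n^{-c}$. Conditions (5.1) and (5.2) hold for every positive
$$\varepsilon<\min\{a,\ ac,\ 2-3a-3\theta,\ 1-\theta\}.$$
By Theorem 5.8, a decoder would contradict the assumption.

Under Assumption 3.5, take $n=\lceil N^{1/3}\rceil$ and $\eta=0$. Since $\theta<1/3$, the conditions hold for small $\varepsilon$. The resulting algorithm uses at most $N^{\theta+o(1)}\le n^{1-c}$ examples for some $c>0$, again a contradiction.

(b) We have $K\log_q(N/K)=\Theta(K\ln N)=\Theta(M_0)$, and $d=\Theta(d^*)$ means that $\lambda=\Theta(1)$. In that case, Theorem 4.4 applies. Otherwise, some subsequence has $\lambda\to\infty$ or $\lambda\to0$. Part (a) excludes recovery in the first case, and Lemma 4.3(ii) excludes it in the second.

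(c) Pass to a subsequence on which $\lambda$ is bounded or diverges. Apply Lemma 4.3(ii) or part (a), respectively.

(d) If the limit inferior is not positive, then $M\le e^{o(\lambda)}K\ln N$ along a subsequence. Since $\lambda=O(\ln N)$, this contradicts (a). For the upper bounds, note that $Ke^{3\lambda}\le N^{1-(1-\theta)/4}$, and apply Theorem 4.4 and Lemma 4.3(i). □

*Remark 6.2* (The exponent $2/3$). Lemma 5.5 corrects the marginals of single columns. The remaining dependence begins with pairs of columns, and Lemma 5.4 hides it by dilution with a factor of about $\sqrt{nM}$. For $n$ a small power of $N$ and $M$ close to $K$, this requires about $K^{3/2}$ members. The restriction comes from the construction, and we have no evidence that decoding becomes easy beyond it.

## 7. Conclusions

For fixed $q$, $d\le N/4$, and $K\le N^\theta$ with $\theta<2/3$, the hardness of low-noise sparse parities gives the saturation scale a computational meaning. Much smaller pools carry too little information to attain the optimal order. Much larger pools determine the state vector, but no polynomial-time decoder can find a constant fraction of its support from that number of observations. Under the same assumption, independent random pools cannot be decoded efficiently at the counting bound.

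It remains open to reach all $\theta<1$, to treat growing fields at $d=d^*$, and to find the exact polynomial-time threshold at a fixed load.
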